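# Exact placebo inference when clusters are non-normal and heterogeneous

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study permutation ("placebo") tests of a treatment effect that is identified across clusters. Each cluster-level estimate contains an exchangeable shock with arbitrary distribution and sign-symmetric noise with arbitrary cluster-specific distribution. For any numbers $q_1$ and $q_0$ of treated and untreated clusters, I construct a randomized placebo test whose null rejection probability equals the nominal level throughout this model. If both arms grow, at any relative rate, and the estimates are independent and nondegenerate with bounded moments of order above two, the test has the local power of the $z$ test with known variances. If $q_1$ is fixed and the level is $2^{-q_1}$, the best power of an exact test against a homoskedastic normal alternative approaches its limit at the rate $1/\log q_0$. The ordinary placebo test has worst-case size distortion of order $(q_1+q_0)^{-1/2}$ when the arms are equal. With unequal arms it can over-reject by a fixed amount however many clusters are available, even if it is studentized.

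## 1. Introduction

When a treatment is assigned to whole states, schools, or villages, the estimate obtained from each cluster carries two kinds of error. One is a shock to the entire cluster. It may be comparable across clusters, but it does not average out and need not be symmetric. The other is sampling noise. It is roughly symmetric, but its scale depends on the size of the cluster and on the unknown dependence within it.

Hagemann (2019a) proposes to compare the mean difference of treated and untreated estimates to its values under all placebo assignments of treatment. He proves that this test is valid with a fixed number of clusters if the estimates are asymptotically iid. He also proves that a studentized version is valid under heterogeneity and moment conditions if the number of clusters grows. For a fixed number of heterogeneous clusters, he reports numerical evidence that the test is nearly exact.

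In this paper, I ask whether a placebo test can be exact when both kinds of error are present, and what this costs. I allow the shocks to be any exchangeable vector and the noise to be any sign-symmetric vector. There are three main results.

1. An exact placebo test exists for all numbers of treated and untreated clusters and does not depend on how clusters are labeled within arms (Theorem 3.1). Under standard moment conditions, it loses no local power relative to the $z$ test as both arms grow (Theorem 3.3). The test is randomized, which is unavoidable at conventional levels (Proposition 2.4). A nonrandomized version controls size at an arbitrarily small asymptotic cost (Corollary 3.4).

2. Exactness is costly when there are only as many treated clusters as the level requires. Against a normal alternative, additional untreated clusters then close the gap to the limiting power only logarithmically (Theorem 3.5).

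3. With equal arms, the ordinary placebo test is asymptotically valid uniformly over the model, with no moment or negligibility conditions, and I find the sharp rate (Theorem 4.1). With unequal arms, uniform validity fails even for normal data (Proposition 4.2).

The closest exact procedure is the sign-change test of Canay, Romano, and Shaikh (2017) applied to matched pairs; see also Lau (2025) and Halkiewicz (2026). One-to-one matching is exact in the present model but discards the surplus clusters of the larger arm. Pooling these clusters recovers their information but destroys validity when the shocks are skewed. The new content of the first result is that surplus clusters can be used fully without giving up exactness.

Ibragimov and Müller (2016) and Hagemann (2019b) obtain conservative tests for heterogeneous normal estimates. Conley and Taber (2011) and Ferman and Pinto (2019) allow general shocks but need many untreated clusters and restrict the heterogeneity. Alvarez, Ferman, and Wüthrich (2025) survey this literature. The robustness results of Romano (1990), Neuhaus (1993), Janssen (1997), and Chung and Romano (2013) for permutation tests rest on normal approximations. Sudijono, Dobriban, and Tchetgen Tchetgen (2026) study weak nulls under random assignment, which I do not assume.

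My construction borrows from testing by betting (Shafer and Vovk, 2001; Waudby-Smith and Ramdas, 2024; Saha and Ramdas, 2024) and from the pathwise hedging argument of Bick and Willinger (1994). Romano and Wolf (2000) combine finite-sample validity and asymptotic efficiency for bounded data. Some restriction of this kind is needed (Bahadur and Savage, 1956), and here the symmetry of pairwise differences takes the place of boundedness.

Section 2 introduces the model and the test. Section 3 establishes size and power. Section 4 analyzes the ordinary placebo test. Section 5 concludes. Auxiliary results and all proofs are in the appendices.

Throughout, $1\{\cdot\}$ is an indicator, $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $[y]_c=\max\{-c,\min\{y,c\}\}$. I write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on the number of clusters, and $a\asymp b$ if also $b\lesssim a$.

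## 2. Exact placebo inference with heterogeneous clusters

This section states the model, explains what exactness requires of a placebo test, and describes the procedure.

There are $q=q_1+q_0$ clusters. Let $D_k=1\{k\le q_1\}$ indicate treatment and let $n=\min\{q_1,q_0\}$. Cluster $k$ provides an estimate $X_k$. The goal is to test $H_0\colon\beta=0$ against $\beta>0$ at level $\alpha\in(0,1)$. For a permutation $\pi$ write $\pi x=(x_{\pi(1)},\dots,x_{\pi(q)})$, and for $g\in\{-1,1\}^q$ write $gx=(g_1x_1,\dots,g_qx_q)$.

**Assumption 2.1.** *$X=\beta D+U+V$, where $(\pi U,gV)$ has the same distribution as $(U,V)$ for all $\pi$ and $g$.*

This holds if $U$ is exchangeable and the $V_k$ are symmetric about zero, mutually independent, and independent of $U$. A common intercept is part of $U$. No moments need to exist.

**Example 2.2 (Two special cases).** With $V=0$, the model contains the iid limit in Hagemann's (2019a) theorem for a fixed number of clusters. With constant $U$, it contains the heterogeneous normal model that he examines numerically. □

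**Example 2.3 (Difference in differences).** Let $X_k$ be the before-after change in the average outcome of state $k$. Then $U_k$ is a common trend plus an iid state-level shock. The term $V_k$ collects the sampling error and any symmetric deviation of the state's treatment effect from $\beta$. □

A test is a measurable function $\varphi\colon\mathbb R^q\to[0,1]$ that gives the probability of rejection. I call it a *placebo test* if
$$\frac1{q!}\sum_\pi\varphi(\pi x)=\alpha\qquad\text{for all }x.\tag{1}$$
Every statistic, studentized or not, yields such a test after randomization at the critical value (Hoeffding, 1952). I call a test *exact* if $\mathrm E\varphi(X)=\alpha$ whenever Assumption 2.1 holds with $\beta=0$. The next result uses completeness arguments of the type introduced by Lehmann and Stein (1949).

**Proposition 2.4.** *(i) A test is exact if and only if it is a placebo test and rejects with probability at most $\alpha$ under every null distribution in Assumption 2.1.*

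*(ii) Suppose a placebo test $\varphi$ rejects with probability at most $\alpha$ whenever the $X_k$ are independent $N(\theta,\sigma_k^2)$. Then its power against independent $N(\theta+\beta D_k,\sigma_k^2)$ variables is at most $2^n\alpha$. If $\varphi\in\{0,1\}$ almost everywhere, then $2^q\alpha$ is an integer.*

For example, take three treated and three untreated clusters, and reject when the observed assignment gives the largest of the 20 placebo statistics. For every statistic that is almost surely free of ties, there are variances at which this test rejects a true null more than 5% of the time.

The construction starts from one property of the model. Under the null, every difference $X_k-X_l$ is symmetric about zero given the other $q-2$ estimates. Averages of overlapping differences need not be symmetric. However, if each difference is truncated symmetrically before averaging, the average has mean zero. It can then be used to move a rejection probability up or down without changing its expectation.

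The procedure steers this probability toward the decision of a $z$ test. Let
$$B=\min\Bigl\{n,\ \lceil\log_2(1/\alpha)\rceil+\Bigl\lfloor\frac n{1+\log n}\Bigr\rfloor\Bigr\},\qquad m=\lfloor\sqrt{n-B}\rfloor,\qquad\varepsilon=(2+\log n)^{-1/2},$$
and define
$$F(S,Q)=\Phi\Bigl(\frac{S-z_\alpha\sqrt{1+\varepsilon}}{\sqrt{1+\varepsilon-Q}}\Bigr),\qquad Q<1+\varepsilon.$$
Note that $F(0,0)=\alpha$. Subscripts $S$ and $Q$ on $F$ denote partial derivatives.

**Algorithm 2.5 (Exact placebo test).**

(i) Draw $m$ clusters from each arm at random. Let $s^2=s_1^2/q_1+s_0^2/q_0$, where $s_1^2$ and $s_0^2$ are the two sample variances. Set $s=0$ if $m<2$. Divide the remaining clusters of each arm at random, and as evenly as possible, among blocks $1,\dots,B$.

(ii) Let $\xi_b$ be the treated mean minus the untreated mean in block $b$. If $s>0$, let $S_b=\sum_{j\le b}\xi_j/(Bs)$ and $Q_b=\sum_{j\le b}\xi_j^2/(Bs)^2$. If $s>0$ and $Q_{b-1}<1+\varepsilon$, put
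$$a_b=(1-\varepsilon)F_S(S_{b-1},Q_{b-1})/(Bs).$$
Otherwise put $a_b=\infty$, with the convention $\infty\cdot0=0$.

(iii) Start from $W_0=\alpha$. For $b=1,\dots,B$, let $c_b=\min\{W_{b-1},1-W_{b-1}\}$ and
$$W_b=W_{b-1}+\operatorname{avg}_b\,[a_b(X_k-X_l)]_{c_b},$$
where $\operatorname{avg}_b$ averages over all treated $k$ and untreated $l$ in block $b$.

(iv) Reject with probability $\varphi_\alpha(X)$, the average of $W_B$ over all draws in step (i).

*Remarks.* (i) The truncation keeps $W_b$ in $[0,1]$. The function $\varphi_\alpha$ is invariant to relabeling within arms and to changes of location and scale. Exactness is retained if step (iv) averages over finitely many random draws.

(ii) If $q_1=5\le q_0$, $\alpha=1/32$, and there are no ties, then $\varphi_\alpha$ has a simple form. It is the fraction of one-to-one matchings in which all five treated estimates exceed their partners.

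(iii) The function $\varphi_\alpha$ is continuous outside a Lebesgue null set. Its rejection probability therefore tends to $\alpha$ if $q$ is fixed and the centered and scaled estimates converge weakly to a null vector $U+V$ with a density.

(iv) A sign-change test applied to each treated estimate minus the mean of $\lfloor q_0/q_1\rfloor$ untreated estimates is not a substitute. Let $V=0$ and let the $U_k$ be iid, equal to $-1$ with probability $q_0^{-1/2}$ and zero otherwise. As $q_0\to\infty$ with $q_1$ fixed, all $q_1$ differences are positive with probability tending to one. If $\alpha\ge2^{-q_1}$, the size of that test tends to one. □

## 3. Size and power

This section gives a finite-sample result and then examines power when one or both arms are large.

**Theorem 3.1.** *Suppose Assumption 2.1 holds. For all $q_1,q_0\ge1$ and $\alpha\in(0,1)$,*

*(i) if $\beta=0$, then $\mathrm E\varphi_\alpha(X)=\alpha$, and in particular $\varphi_\alpha$ is a placebo test;*

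*(ii) for every realization of $(U,V)$, $\varphi_\alpha(X)=\min\{1,2^n\alpha\}$ for all sufficiently large $\beta$. No test with level $\alpha$ in the model has power above this value at any $\beta$.*

For local power, I use the moment conditions that Hagemann (2019a) imposes on the leading terms of his estimates, but I do not restrict $q_1/q_0$. Let
$$T=T(X)=\frac1{q_1}\sum_{k\le q_1}X_k-\frac1{q_0}\sum_{k>q_1}X_k.$$

**Assumption 3.2.** *Along a sequence with $n\to\infty$, $X_k=\theta+\beta D_k+Z_k$, where (i) the $Z_k$ are independent with mean zero, (ii) $\mathrm E|Z_k|^p$ is uniformly bounded for some $p>2$, (iii) $n\sigma^2$ is bounded away from zero, where $\sigma^2=\operatorname{Var}T$, and (iv) $\beta/\sigma\to\delta\in\mathbb R$.*

**Theorem 3.3.** *Under Assumption 3.2, $\varphi_\alpha(X)-1\{T>z_\alpha\sigma\}\to0$ in probability and $\mathrm E\varphi_\alpha(X)\to\Phi(\delta-z_\alpha)$.*

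*Remarks.* (i) For iid normal errors, $1\{T>z_\alpha\sigma\}$ is the uniformly most powerful test even if the variance is known. Exactness in the whole of Assumption 2.1 therefore has no first-order cost at this benchmark. One-to-one matching replaces the variance factor $1/q_1+1/q_0$ by $2/n$.

(ii) The theorem does not use Assumption 2.1. The test thus remains asymptotically valid when clusters are skewed in different ways. □

Randomization can be removed by comparing the test function to a threshold.

**Corollary 3.4.** *Fix $\rho\in(0,1)$ and reject if $\varphi_{\rho\alpha}(X)\ge\rho$. Under Assumption 2.1, this test has level $\alpha$ and, if $\alpha\ge2^{-n}$, rejects for all sufficiently large $\beta$. Under Assumption 3.2, its power tends to $\Phi(\delta-z_{\rho\alpha})$.*

I now hold $q_1$ fixed and let $q_0$ grow. Take $\alpha=2^{-q_1}$, the smallest level at which power can reach one. Consider the alternative where the $X_k$ are independent $N(\beta D_k,1)$. A researcher who knew that the untreated mean is zero and that there are no shocks could reject when all treated estimates are positive. That test has power $\Phi(\beta)^{q_1}$.

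One-to-one matching attains only $\Phi(\beta/\sqrt2)^{q_1}$. Pooling comes within $O(1/q_0)$ of the benchmark but is invalid. The next theorem shows what exact tests can achieve.

**Theorem 3.5.** *Fix $q_1\ge1$, $\alpha=2^{-q_1}$, and $\beta>0$. Let $P^*(q_0)$ be the supremum, over all exact tests, of the power against independent $N(\beta D_k,1)$ variables. As $q_0\to\infty$,*
$$\Phi(\beta)^{q_1}-P^*(q_0)\asymp\frac1{\log q_0}.$$

The rate is slow because noise in the untreated clusters can hide an asymmetry of the shocks that still affects a treated cluster with little noise. This is the mechanism behind the logarithmic rates in normal deconvolution (Carroll and Hall, 1988). The test that attains the rate uses a deconvolution kernel as in Stefanski and Carroll (1990). It is tailored to the unit variance of the alternative and differs from Algorithm 2.5.

## 4. The ordinary placebo test

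This section measures how far the test of Hagemann (2019a) is from being exact. It rejects if $\hat p\le\alpha$, where
$$\hat p=\frac1{q!}\sum_\pi1\{T(\pi X)\ge T(X)\}.$$
The studentized version replaces $T$ by $t=T/\hat S$. Here $\hat S^2$ is the sum of the two within-arm sample variances, each divided by the size of its arm.

**Theorem 4.1.** *Let $q_1=q_0$.*

*(i) There is an absolute constant $C$ such that, for all $q$, all $\alpha$, and all null distributions in Assumption 2.1,*
$$P(\hat p\le\alpha)\le\alpha+Cq^{-1/2}.$$
*If distinct assignments give distinct statistics almost surely, then also $P(\hat p\le\alpha)\ge\alpha-Cq^{-1/2}$.*

*(ii) For every $\alpha\in(0,1/2)$ there are $c>0$, levels $\alpha_q\to\alpha$, and null distributions in Assumption 2.1 such that $P(\hat p\le\alpha_q)\ge\alpha_q+cq^{-1/2}$ for all large even $q$.*

*Remark.* The proof of (i) uses no limit distribution, so a few clusters may dominate all others. It applies verbatim to vector-valued estimates and to any real function of their mean difference, such as a maximum over many outcomes. The constant it delivers is too large to be informative for very small $q$. □

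Hagemann's numerical results suggest that the worst case also improves with the number of clusters when the arms are unequal. The distortion need not vanish, however. The next result is stated for $q_1\le q_0$; the other case is symmetric.

**Proposition 4.2.** *Let $2\le q_1\le q_0$ and suppose $(q_1/q)^j\le\alpha$ for an integer $j\le q_1$. With or without studentization, the supremum of $P(\hat p\le\alpha)$ over independent $X_k\sim N(0,\sigma_k^2)$ is at least $2^{-j}$.*

If one cluster in five is treated, the 5% test therefore has size at least 25% for every $q_1\ge2$. If $q_1/q\to\lambda\in(0,1/2)$, the size is asymptotically at least $\frac12\alpha^{\log2/\log(1/\lambda)}$, which exceeds $\alpha$ for all small $\alpha$.

## 5. Conclusion

A placebo test can be exact for any number of clusters when the estimates contain both exchangeable shocks and sign-symmetric heterogeneous noise. Under moment conditions, this costs no local power relative to the $z$ test when both arms are large. With the fewest treated clusters that the level permits, the cost at normal alternatives disappears only logarithmically. The ordinary placebo test is uniformly close to valid with equal arms but not in general. I chose $B$, $m$, and $\varepsilon$ to keep the proofs short and have not studied finite-sample power numerically.

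## Appendix A. Technical results

The first lemma is the source of exactness.

**Lemma A.1.** *Suppose Assumption 2.1 holds with $\beta=0$. Let $k\ne l$ and let $X_{-kl}$ collect the other coordinates of $X$. If $h$ is bounded, measurable, and odd in its first argument, then $\mathrm Eh(X_k-X_l,X_{-kl})=0$.*

The second is a deterministic statement about Algorithm 2.5. For $2<p\le3$ and $s>0$, let $\Lambda_b=\operatorname{avg}_b|(X_k-X_l)/(Bs)|^p$ and $\Lambda=\sum_b\Lambda_b$.

**Lemma A.2.** *There is a $c>0$, depending only on $\alpha$, such that $s>0$, $Q_B\le1+\varepsilon/2$, and $\Lambda\le c\varepsilon^5$ imply $|W_B-F(S_B,Q_B)|\le2\varepsilon$.*

I use the inequality of von Bahr and Esseen (1965): independent centered variables satisfy $\mathrm E|\sum Y_i|^r\le2\sum\mathrm E|Y_i|^r$ for $1\le r\le2$. I also use the following standard facts (Bannai and Ito, 1984; Diaconis, 1988). Finite sets carry the uniform probability measure.

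**Theorem A.3.** *The functions on the $j$-subsets of $\{1,\dots,N\}$ decompose orthogonally into inequivalent, absolutely irreducible representations $\mathcal H_r$ of the symmetric group, $0\le r\le\min\{j,N-j\}$. The space $\mathcal H_0$ consists of the constants, and*
$$\dim\mathcal H_r=\binom Nr\frac{N-2r+1}{N-r+1}.$$
*For $n$-subsets of $\{1,\dots,2n\}$, let $J_i$ average over all exchanges of $i$ members with $i$ nonmembers. Then $J_i$ acts on $\mathcal H_r$ as a scalar $h_r(i)$, with $h_0(i)=1$, $h_1(i)=1-2i/n$, and*
$$\sum_{i=0}^n\binom ni^2\binom{2n}n^{-1}h_r(i)^2=\frac1{\dim\mathcal H_r}.$$

For the last two lemmas, let $q_1=q_0=n\ge2$. Let $\mathcal T$ be the set of sign vectors of length $q$ that sum to zero, and let $\tau_0=2D-1$ be the observed assignment. Let $\mathcal T_i$ contain the $\tau\in\mathcal T$ that differ from $\tau_0$ in $i$ coordinates of each arm. The next lemma exploits the absence of small representations, as in Gowers (2008).

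**Lemma A.4.** *Let $\pi'$ be a uniform permutation within arms. For every $f\colon\mathcal T^2\to[0,1]$, the variance of $|\mathcal T|^{-1}\sum_\tau f(\pi'\tau,\tau)$ is at most $1/(2n)$.*

Let $\chi_I(g)=\prod_{k\in I}g_k$. Let $\mathcal C$ be the set of sign vectors with a given product and put $\Omega=\mathcal T\times\mathcal C$. Define a Markov operator $M$ on $\Omega$ as follows. Draw $\tau$ uniformly from $\mathcal T$. If $\tau\in\mathcal T_i$, move the first coordinate by an independent step of $J_i$ and multiply the second by $\tau\tau_0$.

**Lemma A.5.** *(i) If $0<|I|<q$ and $\tau$ is uniform on $\mathcal T$, then $|\mathrm E\chi_I(\tau\tau_0)|\le1/(q-1)$.*

*(ii) $M$ preserves means and $\operatorname{Var}(Mf)\le\operatorname{Var}(f)/(n-1)^2$ for all $f\colon\Omega\to\mathbb R$.*

## Appendix B. Proofs

*Proof of Lemma A.1.* Exchange $U_k$ with $U_l$ and change the signs of $V_k$ and $V_l$. This preserves the distribution of $(U,V)$, negates $X_k-X_l$, and leaves $X_{-kl}$ unchanged. ∎

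*Proof of Proposition 2.4.* (i) Applying exactness to $V=0$ and a uniform permutation $U$ of $x$ gives (1). Conversely, if $X$ is a null vector in the model, so is every $\pi X$. The numbers $\mathrm E\varphi(\pi X)$ are at most $\alpha$ and average to $\alpha$ by (1), so all equal $\alpha$.

(ii) The same argument shows that the rejection probability equals $\alpha$ for all $\theta$ and all variances. Fix $\theta$. The bounded function $y\mapsto\sum_g\varphi(\theta+gy)-2^q\alpha$ on $(0,\infty)^q$ then integrates to zero against $\exp(-\sum_kt_ky_k^2)$ for all positive $t_k$. It vanishes almost everywhere by uniqueness of Laplace transforms. This proves the integrality claim.

It also shows that $\varphi$ has mean $\alpha$ under every density that is sign-symmetric about some $\theta$. Take $X$ from the alternative and reflect each treated coordinate about $\theta$ independently with probability $1/2$. The result has such a density, and no coordinate is reflected with probability $2^{-q_1}$. Hence $2^{-q_1}\mathrm E\varphi(X)\le\alpha$. Reflecting the untreated coordinates about $\theta+\beta$ gives the same bound with $q_0$. ∎

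*Proof of Theorem 3.1.* (i) Fix the draw in step (i) of the algorithm. The variables $a_b$ and $c_b$ depend only on the $2m$ clusters used for $s$ and on blocks $1,\dots,b-1$. By Lemma A.1, each term $[a_b(X_k-X_l)]_{c_b}$ has mean zero. Thus $\mathrm EW_B=\alpha$ for every draw.

(ii) Fix $(U,V)$ and one of the finitely many draws. Then $s$ does not depend on $\beta$, and all treated-minus-untreated differences tend to infinity with $\beta$. If $s=0$, every $a_b$ is infinite. If $s>0$, then $a_1$ is a positive constant, and for large $\beta$ we have $Q_1\ge1+\varepsilon$ and hence $a_b=\infty$ for $b\ge2$. In both cases, for large $\beta$,
$$W_b=W_{b-1}+c_b=\min\{1,2W_{b-1}\}$$
for all $b$. Therefore $W_B=\min\{1,2^B\alpha\}$, which equals $\min\{1,2^n\alpha\}$ by the choice of $B$.

For the upper bound, let $g$ be an independent uniform sign vector. Then $U+(V+\beta gD)$ is a null vector in the model. It equals $X$ if $g_k=1$ for all treated $k$, so the power of a level $\alpha$ test is at most $2^{q_1}\alpha$. The null vector $(U+\beta)+(V-\beta g(1-D))$ gives the bound $2^{q_0}\alpha$. ∎

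*Proof of Lemma A.2.* Write $F_b=F(S_b,Q_b)$, $F_b'=F_S(S_{b-1},Q_{b-1})$, and $d_b=S_b-S_{b-1}$. Then $Q_b-Q_{b-1}=d_b^2$, and $|d_b|^p\le\Lambda_b$ by Jensen's inequality. We have $F_{SS}+2F_Q=0$ and, on $Q\le1+\varepsilon/2$,
$$|\partial_S^i\partial_Q^jF|\lesssim\varepsilon^{-(i+2j)/2},\qquad i+j\le3.$$

Consider $r\mapsto F(S_{b-1}+r,Q_{b-1}+r^2)$ between $0$ and $d_b$. At zero, its first derivative is $F_b'$ and its second derivative vanishes. If $|d_b|\le\sqrt\varepsilon$, its third derivative is $\lesssim\varepsilon^{-3/2}$ in absolute value. Taylor's theorem then gives
$$|F_b-F_{b-1}-F_b'd_b|\lesssim(|d_b|/\sqrt\varepsilon)^p\le\varepsilon^{-p/2}\Lambda_b.\tag{2}$$
If $|d_b|>\sqrt\varepsilon$, the left side is $\lesssim1+|d_b|/\sqrt\varepsilon$, so (2) still holds.

Let $W_b^*=\alpha+(1-\varepsilon)(F_b-\alpha)$ and $\kappa=\varepsilon\min\{\alpha,1-\alpha\}/2$. Then $W_0^*=W_0$ and $W_b^*\in[2\kappa,1-2\kappa]$. Suppose $|W_j-W_j^*|\le\kappa$ for all $j<b$, so that $c_j\ge\kappa$ for all $j\le b$.

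Without truncation, the $j$th increment of $W$ would be $(1-\varepsilon)F_j'd_j$. Truncation changes a number $y$ by at most $|y|^p/\kappa^{p-1}$, and $\operatorname{avg}_j|a_j(X_k-X_l)|^p\lesssim\varepsilon^{-p/2}\Lambda_j$. Together with (2), this gives
$$|W_b-W_b^*|\lesssim\varepsilon^{-p/2}\kappa^{1-p}\Lambda$$
with an absolute constant. Since $3p/2<5$, this bound is at most $\kappa$ when $c$ is small. By induction, $|W_B-W_B^*|\le\kappa$. Finally, $|W_B^*-F_B|\le\varepsilon$. ∎

*Proof of Theorem 3.3.* Assume $p\le3$ without loss of generality. Probabilities refer to the data and to one independent draw in step (i). We have $\sigma^2\asymp1/n$, $\beta=O(n^{-1/2})$, $B\asymp n/\log n$, and $m\asymp\sqrt n$. The Lyapunov theorem shows that $T/\sigma$ is asymptotically $N(\delta,1)$. Below, $\eta$ is a small positive constant.

In each arm, the average variance of the $m$ selected clusters differs from the arm's average variance by $O_P(m^{-1/2})$. Their sample variance differs from their average variance by $O_P(m^{2/p-1})$, by the von Bahr–Esseen inequality with $r=p/2$. Hence $s^2/\sigma^2=1+O_P(n^{-\eta})$. Because $\mathrm E|X_k-X_l|^p$ is bounded,
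$$\Lambda=O_P(n^{p/2}B^{1-p})=O_P(n^{-\eta}).$$

Write $T=\beta+\sum w_kZ_k$ and $\bar\xi=B^{-1}\sum\xi_b=\beta+\sum w_k'Z_k$. For the $2m$ selected clusters, $w_k'=0$. For all others, $w_k'=w_k(1+O(1/\log n))$. Conditional on any draw,
$$\mathrm E(\bar\xi-T)^2\lesssim\frac1{n\log^2n}+\frac m{n^2}\lesssim\frac{\sigma^2}{\log^2n}.$$
It follows that $S_B=\bar\xi/s=T/\sigma+o_P(1)$.

Conditional on the draw, the $\xi_b$ are independent. The variable $\sum\xi_b^2/(B\sigma)^2$ therefore has conditional mean
$$(\operatorname{Var}\bar\xi+\beta^2/B)/\sigma^2=1+O(1/\log n).$$
Its central absolute moment of order $p/2$ is $\lesssim n^{p/2}B^{1-p}$, again by the von Bahr–Esseen inequality. Thus $Q_B=1+O_P(1/\log n)=1+o_P(\varepsilon)$.

Lemma A.2 now applies with probability tending to one. In the argument of $\Phi$ that defines $F(S_B,Q_B)$, the denominator tends to zero in probability. The numerator is $T/\sigma-z_\alpha+o_P(1)$ and has a continuous limit distribution. Hence $W_B-1\{T>z_\alpha\sigma\}\to0$ in probability, and in $L_1$ by boundedness. Both claims follow because $\varphi_\alpha(X)=\mathrm E(W_B\mid X)$. ∎

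*Proof of Corollary 3.4.* Under the null, Markov's inequality gives $P(\varphi_{\rho\alpha}\ge\rho)\le\alpha$. If $2^n\alpha\ge1$, then $\min\{1,2^n\rho\alpha\}\ge\rho$ and Theorem 3.1(ii) applies. The last claim follows from Theorem 3.3 at level $\rho\alpha$. ∎

*Proof of Theorem 3.5.* Constants in this proof may depend on $q_1$ and $\beta$.

*The gap is at least of order $1/\log q_0$.* Let $\varphi$ be exact. For $x\in\mathbb R^{q_1}$, put $\bar\varphi(x)=\mathrm E\varphi(x,Y)$, where $Y$ is standard normal in $\mathbb R^{q_0}$. Exactness with $U=0$ gives $\sum_g\bar\varphi(gx)=1$ for every $x$, with the sum over $g\in\{-1,1\}^{q_1}$. Hence $\Phi(\beta)^{q_1}$ minus the power of $\varphi$ equals
$$\int\bar\varphi(x)\Bigl(\prod_k\Phi'(|x_k|-\beta)-\prod_k\Phi'(x_k-\beta)\Bigr)dx.$$
The integrand is nonnegative.

Let $f(y)=\{\Phi'(y-\beta)+\Phi'(y+\beta)\}/2$, and note that $f(y)\le\Phi'(|y|-\beta)$. Let $G(x_1)$ be the integral of $\bar\varphi(x)$ against $\prod_{k\ge2}f(x_k)$. Then $G(y)+G(-y)=2\alpha$. Restricting the preceding integral to $x_1<0$ shows that the gap is at least
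$$\int_{-\infty}^0G(y)\{\Phi'(y+\beta)-\Phi'(y-\beta)\}\,dy.\tag{3}$$

I now show that $G$ cannot fall quickly to the left of zero. Let $\gamma$ be the $N(0,1/2)$ density and fix a real $t$. Consider the null distribution where the $U_k$ are iid with density $\gamma(y)(1+\sin ty)$ and the noise is independent of $U$ and across clusters, with

- $V_1=0$,
- $V_k\sim N(0,1/2)$ for untreated $k$, and
- $V_k$ an equal mixture of $N(\beta,1/2)$ and $N(-\beta,1/2)$ for the other treated $k$.

The sum of $U_k$ and an independent $N(0,1/2)$ variable has density
$$\Phi'(y)\{1+e^{-t^2/8}\sin(ty/2)\}.$$
Each of $X_2,\dots,X_q$ is therefore within $e^{-t^2/8}$ in total variation of the distribution used to define $G$. The function $\psi=(G-\alpha)\gamma$ is odd, so exactness implies
$$\Bigl|\int\psi(y)e^{ity}dy\Bigr|=\Bigl|\int G(y)\gamma(y)(1+\sin ty)\,dy-\alpha\Bigr|\le qe^{-t^2/8}.$$

Let $\nu=4\sqrt{\log q}$. Take a Schwartz function $v$ whose Fourier transform lies in $[0,1]$ and equals one on $[-1,1]$, and put $v_\nu(y)=\nu v(\nu y)$. Since $|\psi|\le1$, the convolution $\psi*v_\nu$ has Lipschitz constant $\lesssim\nu$. By Fourier inversion, $\psi-\psi*v_\nu$ has a version with Lipschitz constant at most
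$$\int_{|t|>\nu}|t|\,qe^{-t^2/8}dt=8/q.$$
Because $\psi$ is odd, $|\psi(y)|\lesssim\nu|y|$ almost everywhere. Thus $G\ge\alpha/2$ almost everywhere on $[-c/\nu,0]$ for some $c>0$ that does not depend on $\varphi$. The factor in braces in (3) is of order $|y|$ near zero. Hence (3) is at least a constant times $\nu^{-2}\asymp1/\log q_0$.

*The rate is attained.* Give each treated cluster its own set of $r=\lfloor q_0/q_1\rfloor$ untreated clusters, and now let $\nu^2=(\log r)/2$. Let $N$ have density proportional to $(\sin(y/4)/y)^4$. It is symmetric, has finite variance, and has a characteristic function $K$ supported on $[-1,1]$. Define
$$h(y)=\frac2\pi\int_0^\nu K(t/\nu)\,e^{t^2/2}\,\frac{\sin ty}t\,dt.$$
Without the factor $e^{t^2/2}$, this expression equals $\bar h(y)=\mathrm E\operatorname{sign}(y+N/\nu)$. The function $h$ is odd, and $\mathrm Eh(y-Y_1)=\bar h(y)$ for standard normal $Y_1$. Moreover,
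$$|h|\le1+\int_0^\nu\frac{e^{t^2/2}-1}t\,dt\le2e^{\nu^2/2}=:A,\qquad A^2/r=4r^{-1/2}.$$

Fix a treated cluster $k$ and call its untreated estimates $Y_1,\dots,Y_r$. Let $R=\sup_y|r^{-1}\sum_lh(y-Y_l)|$, and let $R_l$ be the same supremum with the $l$th summand deleted. Put
$$b_k=\frac1{1+A^2/r}\cdot\frac1r\sum_{l=1}^r\frac{h(X_k-Y_l)}{\max\{1,R_l\}}.$$
Since $|R_l-R|\le A/r$, replacing every $R_l$ by $R$ changes the average by at most $A^2/r$. For all data, we therefore have $|b_k|\le1$ and
$$\Bigl|b_k-\frac1r\sum_lh(X_k-Y_l)\Bigr|\le(R-1)_++2A^2/r.\tag{4}$$
Thus $\varphi=\prod_{k\le q_1}(1+b_k)/2$ is a test. The $l$th summand of $b_k$ is odd in $X_k-Y_l$, and neither $R_l$ nor the other factors of $\varphi$ involve these two clusters. Applying Lemma A.1 to one factor at a time shows that $\varphi$ is exact.

Under the alternative, $\mathrm E|r^{-1}\sum_le^{-itY_l}-e^{-t^2/2}|\le|t|/\sqrt r$. The integral representation of $h$ then gives
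$$\mathrm E(R-1)_+\le\mathrm E\sup_y\Bigl|\frac1r\sum_lh(y-Y_l)-\bar h(y)\Bigr|\le\nu r^{-1/4}.$$
By (4) and a second-order expansion of $\Phi$,
$$\mathrm Eb_k=2\mathrm E\Phi(\beta+N/\nu)-1+O(\nu r^{-1/4})=2\Phi(\beta)-1+O(\nu^{-2}).$$
The $b_k$ are independent under the alternative, so the power is $\Phi(\beta)^{q_1}+O(1/\log q_0)$. ∎

*Proof of Lemma A.4.* By Minkowski's inequality, it suffices to treat the average over a single $\mathcal T_i$. An element of $\mathcal T_i$ is a pair of $i$-subsets, one from each arm. By Theorem A.3, functions on $\mathcal T_i$ split into the inequivalent irreducible representations $\mathcal H_r\otimes\mathcal H_{r'}$ of the within-arm group.

Every nontrivial one has dimension at least $n/2$. Indeed, $\dim\mathcal H_1=n-1$, and for $2\le r\le n/2$ we have $\dim\mathcal H_r\ge\binom n2/(n/2+1)\ge n/2$.

Choose an orthonormal basis $(e_a)$ adapted to this decomposition and write $f-1/2=\sum c_{ab}\,e_a\otimes e_b$. Then $\sum c_{ab}^2\le1/4$. The average of $f(\pi'\tau,\tau)$ over $\mathcal T_i$ equals
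$$\tfrac12+\sum c_{ab}\langle e_a(\pi'\,\cdot),e_b\rangle.$$
The inner products vanish unless $e_a$ and $e_b$ lie in the same component. By the Schur orthogonality relations, the remaining ones are orthogonal as functions of $\pi'$, with mean square equal to the reciprocal of the dimension. The trivial component contributes a constant. The variance is thus at most $(1/4)(2/n)$. ∎

*Proof of Lemma A.5.* (i) By symmetry, $\mathrm E\chi_I(\tau)$ is the coefficient of $y^{|I|}$ in $(1-y^2)^n$ divided by $\binom q{|I|}$. It vanishes for odd $|I|$. For $|I|=2j\le n$, its absolute value is
$$\prod_{l=1}^j\frac{2l-1}{q-2l+1}\le\frac1{q-1}.$$
Passing to complements covers $|I|>n$.

(ii) The $\chi_I$, with $I$ identified with its complement, form an orthonormal basis on $\mathcal C$. On $\mathcal H_r\otimes\chi_I$, the operator $M$ acts as the scalar $\mathrm E[h_r(i)\chi_I(\tau\tau_0)]$, where $i$ is determined by $\tau\in\mathcal T_i$. It fixes the constants. It remains to bound the other scalars in absolute value by $1/(n-1)$.

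For $r=0$, apply (i). For $r=1$, note that $h_1(i)$ is the average of the coordinates of $\tau\tau_0$. The scalar is then the average over $k$ of $\mathrm E\chi_{I\triangle\{k\}}(\tau\tau_0)$. At most one of the sets $I\triangle\{k\}$ is empty or full, so (i) gives the bound $1/q+1/(q-1)\le1/(n-1)$.

For $r\ge2$, the Cauchy–Schwarz inequality and Theorem A.3 give the bound $(\dim\mathcal H_r)^{-1/2}$. With $N=2n$, we have $\dim\mathcal H_2=n(2n-3)$ and $\dim\mathcal H_r\ge\binom{2n}3/(n+1)$ for $3\le r\le n$. Both are at least $(n-1)^2$. ∎

*Proof of Theorem 4.1.* (i) We may assume $n\ge2$. By Assumption 2.1, it suffices to consider $X=\pi u+gv$ with fixed $u,v$ and independent uniform $\pi,g$. Condition on $\prod_kg_k$. For $\tau\in\mathcal T$, put $\omega(\tau)=(\pi^{-1}\tau,g\tau)$. All these points lie in one space $\Omega=\mathcal T\times\mathcal C$, and $\omega=\omega(\tau_0)$ is uniform on it. The placebo statistic for assignment $\tau$ is $L(\omega(\tau))$, where
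$$L(y,\zeta)=\frac1n\sum_k(y_ku_k+\zeta_kv_k).$$

Order $\Omega$ by $L$, breaking ties in a fixed way. Let $A(\omega)$ be the set of points at or above $\omega$, and let $p_0$ be its measure. Then $p_0$ is uniform on $\{1,\dots,|\Omega|\}/|\Omega|$. Define
$$\tilde p=\frac1{|\mathcal T|}\sum_\tau1\{\omega(\tau)\in A(\omega)\}.$$
We have $\tilde p\le\hat p$, with equality if the placebo statistics are distinct.

Given $\omega$, the vector $g$ is known and $\pi$ is known up to a uniform permutation within arms. For $\tau\in\mathcal T_i$, the vector $\pi^{-1}\tau$ is then distributed as one step of $J_i$ from $\pi^{-1}\tau_0$. This and Lemma A.4 give
$$\mathrm E(\tilde p\mid\omega)=(M1_{A(\omega)})(\omega),\qquad\operatorname{Var}(\tilde p\mid\omega)\le\frac1{2n}.\tag{5}$$

For $j\ge0$, let $\delta_j=2^jn^{-1/2}$ and $E_j=\{\alpha+\delta_j<p_0\le\alpha+2\delta_j\}$. Then $P(E_j)\le2\delta_j$. On $E_j$, the set $A(\omega)$ contains the fixed set $A_j$ of the $\lceil(\alpha+\delta_j)|\Omega|\rceil$ highest points.

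If $\tilde p\le\alpha$ on $E_j$, then either $M1_{A_j}(\omega)<\alpha+\delta_j/2$, or $\tilde p$ is at least $\delta_j/2$ below its conditional mean. Apply Chebyshev's inequality to the first event with Lemma A.5(ii), and conditionally to the second with (5). This yields
$$P(\tilde p\le\alpha,E_j)\le\frac1{(n-1)^2\delta_j^2}+2\delta_j\cdot\frac2{n\delta_j^2}.$$
Summing over $j$ and adding $P(p_0\le\alpha+\delta_0)$ gives
$$P(\hat p\le\alpha)\le\alpha+\frac9{\sqrt n}+\frac{4n}{3(n-1)^2}.$$

For the reverse inequality, use the events $\{\alpha-2\delta_j<p_0\le\alpha-\delta_j\}$. On each of them, $A(\omega)$ is contained in a fixed set of measure at most $\alpha-\delta_j$. The same two bounds show that $P(\tilde p>\alpha)\le1-\alpha+O(n^{-1/2})$.

(ii) Choose $x<y$ such that $2-\Phi(x)-\Phi(y)=2\alpha$ and $\Phi'(x)>3\Phi'(y)$. This is possible by taking $y$ large. Let $a=x\sqrt n+O(1)$ and $b=y\sqrt n+O(1)$ be integers with the parity of $n$, and put $u=(b-a+1)/2$.

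Let the treated $V_k$ be independent random signs with sum $S$, and let the untreated $V_k$ be zero. Let $U$ equal $-u$ at one independent, uniformly chosen cluster $K$ and zero elsewhere.

I first analyze the sign-change $p$-value
$$p^\circ=2^{-q}\sum_g1\{T(gX)\ge T(X)\}.$$
Let $G_j(t)$ be the probability that a sum of $j$ random signs is at least $t$. Let $f$ be the probability mass function of a sum of $n-1$ random signs. Conditioning on $g_K$ gives
$$2p^\circ=\begin{cases}G_n(S)+G_n(S+2u),&K>n,\\G_{n-1}(S-V_K)+G_{n-1}(S+V_K-2u),&K\le n.\end{cases}$$
In each case, $p^\circ$ is nonincreasing in $S$.

Put $\alpha^\circ=\{G_n(a)+G_n(b+2)\}/2$. Parity and the identity $2G_n(t)=G_{n-1}(t-1)+G_{n-1}(t+1)$ give the following values.

- If $K>n$ and $S=a$, then $p^\circ=\alpha^\circ$.
- If $K\le n$, $V_K=-1$, and $S=b+2$, then $p^\circ=\{G_{n-1}(b+3)+G_{n-1}(a+1)\}/2\le\alpha^\circ$.
- If $K\le n$, $V_K=1$, and $S=b$, then $p^\circ=\alpha^\circ+\{2f(b-1)+f(b+1)-f(a-1)\}/4$.

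By the local limit theorem and the choice of $x$ and $y$, the last value is below $\alpha^\circ$ for large $n$. Hence $\{p^\circ\le\alpha^\circ\}$ contains the disjoint events $\{K>n,S\ge a\}$, $\{K\le n,S\ge b+2\}$, and $\{K\le n,V_K=1,S=b\}$. It follows that
$$P(p^\circ\le\alpha^\circ)\ge\alpha^\circ+f(b-1)/4,\qquad f(b-1)\asymp n^{-1/2}.\tag{6}$$

It remains to pass from $p^\circ$ to $\hat p$. Condition on $K$ and $V_K$, which fixes every $|X_k|$. Write $\tau_{0,k}X_k=\zeta_k|X_k|$, with independent random signs $\zeta_k$ where $X_k=0$. Then $\zeta$ is a uniform sign vector conditioned on the value of $\zeta_K$.

Let $A$ be the set of all sign vectors for which $p^\circ\le\alpha^\circ$ at these absolute values. It is an upper level set of $\sum_k\zeta_k|X_k|$ and has measure at most $\alpha^\circ$. If $\zeta\in A$, then
$$\hat p\le H(\zeta):=\frac1{|\mathcal T|}\sum_\tau1_A(\tau\tau_0\zeta).$$
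Because some $X_k$ is zero, $1_A$ is orthogonal to the product of all $q$ signs. Expanding $1_A$ in the $\chi_I$ and using Lemma A.5(i) shows that $H$ has mean at most $\alpha^\circ$ and variance at most $(q-1)^{-2}$ under uniform signs.

Put $\alpha_q=\alpha^\circ+n^{-2/3}$, so that $\alpha_q\to\alpha$. Conditioning on $\zeta_K$ at most doubles probabilities. Chebyshev's inequality therefore gives
$$P(p^\circ\le\alpha^\circ,\ \hat p>\alpha_q)\lesssim n^{-2/3}.$$
Together with (6), this proves the claim. ∎

*Proof of Proposition 4.2.* The statistic $t$ is scale invariant and continuously differentiable near each coordinate unit vector. It equals $1$ at a treated unit vector and $-1$ at an untreated one. At the first unit vector, its partial derivative is $q_1/(q_1-1)$ in each other treated coordinate and $-q_1/q_0$ in each untreated coordinate.

Let $X_k=r^{\min\{k,j+1\}}Z_k$ with iid standard normal $Z_k$. Fix a realization with $Z_1,\dots,Z_j>0$ and let $r\downarrow0$. Consider an assignment that moves at least one of the clusters $1,\dots,j$ to the untreated arm, and let $i$ be the first such cluster.

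If $i=1$, the placebo statistic tends to $-1$ and the observed statistic tends to $1$. If $i>1$, let $t_0$ be the statistic of the vector $(X_1,\dots,X_{i-1},0,\dots,0)$. It is the same under both assignments. By the mean value theorem, the observed and placebo statistics are, respectively,
$$t_0+\Bigl(\frac{q_1}{q_1-1}+o(1)\Bigr)\frac{X_i}{X_1}\qquad\text{and}\qquad t_0-\Bigl(\frac{q_1}{q_0}+o(1)\Bigr)\frac{X_i}{X_1}.$$
In both cases the placebo statistic is eventually smaller. The same holds for $T$, because $X_i$ dominates all other reassigned estimates.

Hence $\hat p$ is eventually at most the fraction of assignments that keep clusters $1,\dots,j$ treated. This fraction is at most $(q_1/q)^j\le\alpha$. The realizations considered have probability $2^{-j}$, and Fatou's lemma completes the proof. ∎

## References

Alvarez, L., B. Ferman, and K. Wüthrich (2025). Inference with few treated units. arXiv:2504.19841.

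Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27, 1115–1122.

Bannai, E. and T. Ito (1984). *Algebraic Combinatorics I: Association Schemes*. Benjamin/Cummings.

Bick, A. and W. Willinger (1994). Dynamic spanning without probabilities. *Stochastic Processes and their Applications* 50, 349–374.

Canay, I. A., J. P. Romano, and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85, 1013–1030.

Carroll, R. J. and P. Hall (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* 83, 1184–1186.

Chung, E. and J. P. Romano (2013). Exact and asymptotically robust permutation tests. *Annals of Statistics* 41, 484–507.

Conley, T. G. and C. R. Taber (2011). Inference with "difference in differences" with a small number of policy changes. *Review of Economics and Statistics* 93, 113–125.

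Diaconis, P. (1988). *Group Representations in Probability and Statistics*. Institute of Mathematical Statistics.

Ferman, B. and C. Pinto (2019). Inference in differences-in-differences with few treated groups and heteroskedasticity. *Review of Economics and Statistics* 101, 452–467.

Gowers, W. T. (2008). Quasirandom groups. *Combinatorics, Probability and Computing* 17, 363–387.

Hagemann, A. (2019a). Placebo inference on treatment effects when the number of clusters is small. *Journal of Econometrics* 213, 190–209. arXiv:1803.02764.

Hagemann, A. (2019b). Permutation inference with a finite number of heterogeneous clusters. arXiv:1907.01049.

Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 23, 169–192.

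Ibragimov, R. and U. K. Müller (2016). Inference with few heterogeneous clusters. *Review of Economics and Statistics* 98, 83–96.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens-Fisher problem. *Statistics & Probability Letters* 36, 9–21.

Lau, C. P. (2025). Combining clusters for the approximate randomization test. arXiv:2502.03865.

Lehmann, E. L. and C. Stein (1949). On the theory of some non-parametric hypotheses. *Annals of Mathematical Statistics* 20, 28–45.

Neuhaus, G. (1993). Conditional rank tests for the two-sample problem under random censorship. *Annals of Statistics* 21, 1760–1779.

Romano, J. P. (1990). On the behavior of randomization tests without a group invariance assumption. *Journal of the American Statistical Association* 85, 686–692.

Romano, J. P. and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics* 28, 756–778.

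Saha, A. and A. Ramdas (2024). Testing exchangeability by pairwise betting. *Proceedings of AISTATS*.

Shafer, G. and V. Vovk (2001). *Probability and Finance: It's Only a Game!* Wiley.

Stefanski, L. A. and R. J. Carroll (1990). Deconvoluting kernel density estimators. *Statistics* 21, 169–184.

Sudijono, T., E. Dobriban, and E. Tchetgen Tchetgen (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36, 299–303.

Waudby-Smith, I. and A. Ramdas (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B* 86, 1–27.
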